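# Sunflower Cuts of Quadratic Forms and Computational Complexity: No Single-Exponential Algorithm for Vertex Integrity under ETH

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the problem of finding a small vertex cut that leaves only small components. Hladík, Černý and Kreinovich used such cuts to maximize quadratic forms over a box, and asked how to find them. Assuming the Exponential Time Hypothesis (ETH), we show that for any fixed rational $\alpha,\beta>0$ no polynomial algorithm decides whether an $n$-vertex graph has a cut of size at most $\alpha\log n$ with components of size at most $\beta\log n$. Under the same hypothesis, whether the vertex integrity of a graph is at most $p$ cannot be decided in time $2^{O(p)}n^{O(1)}$, as conjectured by Hanaka, Lampis, Vasilakis and Yoshiwatari. The main step is unconditional: a 3-CNF formula with $N$ clauses can be turned in polynomial time into an equisatisfiable system of $o(N)$ constraints, each on at most four variables, over a domain of size at most $N^\varepsilon$.**

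## I. Introduction

This paper takes up the problem left open in [11]. That work considers the maximum of a convex quadratic form over a box, together with the graph whose edges are the interacting pairs of variables. Suppose that deleting $O(\log n)$ vertices leaves components with $O(\log n)$ vertices. The graph is then called a *sunflower graph*, and the maximum is found in polynomial time by enumeration. The authors asked how to find such a cut, and suspected that the restriction on the components makes this hard.

The same cuts matter for nonconvex forms. Optimizing these over a box is strongly NP-hard already at treewidth two [7], but polynomial when the cut and the components have bounded size [6].

In graph theory, the least possible sum of the size of a cut and the size of the largest remaining component is called the *vertex integrity* [2]. Whether it is at most $p$ can be decided in time $O(p^{3p}n)$ [9], and in time $O(p^{p+1}n)$ [8]. For $p=O(\log n)$ this gives $n^{O(\log\log n)}$. Polynomial time would follow from a *single-exponential* algorithm, with running time $2^{O(p)}n^{O(1)}$. Hanaka, Lampis, Vasilakis and Yoshiwatari [10] name the existence of such an algorithm as their main open question, and conjecture that there is none. We prove this conjecture under ETH.

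The closest earlier lower bound is in [8]. Under ETH it excludes time $2^{o(k\log\ell)}n^{O(1)}$ for a cut of size $k$ and components of size $\ell$. In that reduction $\ell$ is about as large as the whole graph, so it does not exclude time $2^{O(k+\ell)}n^{O(1)}$.

The difficulty is the following. We must encode a formula with $N$ clauses by $o(N)$ deleted vertices, and the position of a deleted vertex holds $O(\log N)$ bits. It is easy to pack many truth values into one position. The copies of each variable then have to be compared, and routing them in the style of Marx [16] loses a logarithmic factor, which cancels the gain.

We recover a growing factor by adding bits modulo 2 while they travel. The device for this, in Section IV, is adapted from the network in OpenAI's preprint on integer multiplication [17]. The use of triples over two fields, the borrowed registers, the exchange by three additions and the recursion are due to that work, and we prove the version we need in full. Related earlier ideas are the dependence of minrank on the field [15] and catalytic computation [4]. In Section III, the idea of encoding numbers by cuts of paths between cliques comes from [10]. Our contribution is the encoding of formulas by sublinearly many constraints over a small domain, and the resulting lower bounds for cuts.

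Logarithms are binary. Throughout the text, $\kappa:=10^{-5}$.

## II. Sunflower cuts and vertex integrity

A *$(k,\ell)$-cut* of a graph $G$ is a set $D$ of at most $k$ vertices such that every component of $G-D$ has at most $\ell$ vertices. Thus the vertex integrity is
$$\operatorname{vi}(G)=\min\{k+\ell \mid G\text{ has a }(k,\ell)\text{-cut}\}.$$
We write $n$ for the number of vertices. Every graph is the interaction graph of the convex form $\sum_{ij\in E(G)}(x_i-x_j)^2$, so we may speak of graphs only.

**Assumption.** ETH says that, for some $c>1$, satisfiability of 3-CNF formulas with $v$ variables cannot be decided in time $O(c^v)$. By the sparsification lemma [13], it implies that 3-CNF formulas with $N$ clauses cannot be decided in time $2^{o(N)}$. We assume ETH only where this is stated.

**Theorem 1.** *Under ETH, no algorithm decides whether $\operatorname{vi}(G)\le p$ in time*
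$$2^{o(p(\log\log p)^\kappa)}\,n^{O(1)}.$$
*In particular, none does so in time $2^{O(p)}n^{O(1)}$.*

**Theorem 2.** *Assume ETH, and fix positive rationals $\alpha,\beta,\varepsilon$.*

*(a) The existence of an $(\alpha\log n,\beta\log n)$-cut cannot be decided in polynomial time, nor in time $n^{o((\log\log\log n)^\kappa)}$.*

*(b) The existence of a $(k,\ell)$-cut cannot be decided in time $2^{o(k(\log\log k)^\kappa)}n^{O(1)}$, even if $\ell\le k^\varepsilon$.*

A proposed cut is easy to verify. Hence (a) also excludes a polynomial algorithm that finds the cut whenever one exists. The proofs are completed in Section VI.

**Remark 1.** The theorems concern prescribed bounds. They do not exclude finding a cut with larger constants. Nor do they make convex maximization hard on sunflower graphs. These graphs have treewidth $O(\log n)$, so dynamic programming [5] over an approximate tree decomposition [14] computes the maximum without the cut.

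## III. Word systems and cuts

A *word* is a string of $w$ bits. A *word system* has variables ranging over words, and constraints on at most four variables each. A constraint is an arbitrary relation, given by its table. We first show that a constraint costs only a constant number of deleted vertices.

**Proposition 1.** *Consider a word system with $m$ constraints, and put $C:=2^{4w}$. For any integer $\ell\ge20C$ one can construct, in time polynomial in $m$ and $\ell$, a graph $G$ with $O(m\ell)$ vertices and an integer $b\le33m$ independent of $\ell$, such that:*

*(a) the system is satisfiable if and only if $G$ has a $(b,\ell)$-cut;*

*(b) if all components of $G-D$ have fewer than $2\ell-18C$ vertices, then $|D|\ge b$.*

*Proof:* Give each occurrence of a variable its own copy, and chain the copies of each variable by equality constraints. The bipartite incidence graph $H$ of variables and constraints now has at most $9m$ vertices, at most $12m$ edges, and maximum degree at most four. By Kőnig's theorem it has a proper edge colouring $\gamma$ with colours $0,1,2,3$. We read words as integers in $[0,2^w)$.

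*A circulation problem.* Form a digraph with nodes $v^+,v^-$ for each vertex $v$ of $H$. Its arcs carry lists of permitted values.

- An edge $xc$ of $H$, where $x$ is a variable and $c$ a constraint, gives arcs $x^+\to c^+$ and $c^-\to x^-$. Both lists consist of the numbers $a2^{\gamma(xc)w}$, where $a$ is a word.
- A variable $x$ gives an arc $x^-\to x^+$. Its list consists of the numbers $\sum_{c:\,xc\in E(H)}a2^{\gamma(xc)w}$, where $a$ is a word.
- A constraint $c$ gives an arc $c^+\to c^-$. Its list consists of the numbers $\sum_{x:\,xc\in E(H)}a_x2^{\gamma(xc)w}$, where $(a_x)$ satisfies $c$.

All values lie in $[0,C)$. Each node meets at most five arcs, of which at most four enter it. Let $b\le33m$ be the number of arcs.

A solution of the system gives a choice of permitted values with inflow equal to outflow at every node, that is, a circulation. Conversely, take a circulation with permitted values and compare digits in base $2^w$. Conservation at $x^+$ shows that all arcs leaving $x^+$ encode one word $a_x$. Conservation at $c^+$ shows that these words satisfy $c$. So the system is satisfiable exactly when such a circulation exists.

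*The graph.* For a node $z$ of indegree $d^-(z)$, take a clique $K_z$ on $\ell-2(C-1)d^-(z)$ vertices. For an arc $z\to z'$, take a path from a vertex of $K_z$ to a vertex of $K_{z'}$. Choose these $b$ paths pairwise disjoint, including their ends.

The interior of each path consists of consecutive pieces numbered $0,\dots,C-1$, starting at $K_z$. If $a$ is permitted on the arc, piece $a$ is one *marked* path vertex with a pendant leaf. Otherwise it consists of two path vertices. If the digraph has $\eta$ nodes, then
$$|V(G)|=\eta\ell-2(C-1)b+2Cb=\eta\ell+2b.\tag{1}$$

Deleting the marked vertex of piece $a$ isolates its leaf. It leaves $2a$ vertices attached to $K_z$ and $2(C-1-a)$ vertices attached to $K_{z'}$. Hence, if one marked vertex is deleted on every path, the component containing $K_z$ has
$$\ell+2\bigl(\operatorname{outflow}(z)-\operatorname{inflow}(z)\bigr)\tag{2}$$
vertices. In particular, a circulation with permitted values gives a $(b,\ell)$-cut.

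*Arbitrary cuts.* Let $D$ be as in (b). Call a node $z$ *damaged* if $|D\cap K_z|\ge6$, and let $\delta$ be the number of damaged nodes. The clique of an undamaged node keeps at least $\ell-8C-5\ge\ell-9C$ vertices. Therefore $D$ meets the path of every arc joining two undamaged nodes. These paths are disjoint and avoid the damaged cliques, so
$$|D|\ge(b-5\delta)+6\delta=b+\delta.$$
This proves (b).

Now let $D$ be a $(b,\ell)$-cut. Since $\ell<2\ell-18C$, the last estimate applies. It follows that $\delta=0$ and that $D$ consists of exactly one vertex of each path.

Suppose that $b'$ of these vertices are marked. Apart from their $b'$ leaves, every vertex of $G-D$ is connected to what remains of some clique. By (1), the components meeting the cliques contain $\eta\ell+b-b'$ vertices in total. There are at most $\eta$ such components, so $b'=b$. By (2), outflow is at most inflow at every node. Summing over the nodes gives equality everywhere, so $D$ defines a circulation with permitted values. ∎

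## IV. Shifts and transpositions

A *word circuit* is an acyclic circuit in which each gate computes one word as an arbitrary function of at most three words. All circuits below can be constructed, with their tables, in time polynomial in $2^w$ and the number of input bits.

In this section we transpose $w\times w$ bit matrices with $o(w\log w)$ gates per matrix. Moving bits is not enough for this, and the gain comes from coding; see [1] for the connection with network coding. As explained in the introduction, the construction is adapted from [17].

Let $w=3^t$. An *array* is a function $X\colon\mathbb F_3^t\times\mathbb F_3^t\to\mathbb F_2$, stored in the $w$ words $X(x,\cdot)$. For a $t\times t$ matrix $M$ over $\mathbb F_3$, define the *shift*
$$(\sigma_MX)(x,a):=X(x+Ma,a).$$
Shifts are linear over $\mathbb F_2$, and $\sigma_M\sigma_{M'}=\sigma_{M+M'}$.

The *rank* of the shift is the rank of $M$. A shift of rank one needs $w$ gates, because $Ma$ takes only three values. A shift of rank $jr$ is a composition of $j$ shifts of rank $r$.

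Two further operations need $w$ gates each, and we call them *simple*. One is the addition of two arrays. The other is the *relabelling* $(\rho X)(x,a):=X(Ux,Va)$, where $U,V$ are invertible. Direct substitution gives
$$\rho^{-1}\sigma_M\rho=\sigma_{UMV^{-1}}.\tag{3}$$
So all shifts of the same rank agree up to simple operations.

### Twisted additions

Fix $r\ge1$. Call a pair of matrices $(A,B)$ *admissible* if
$$\operatorname{rank}A=16r,\qquad\operatorname{rank}B=r,\qquad\operatorname{rank}(A+B)=17r.$$
Its *twisted addition* is the map
$$\Theta_{A,B}(X,Y):=\bigl(\sigma_AX,\ \sigma_A(Y+\sigma_{-B}X)\bigr).$$

The column spaces of $A$ and $B$ are independent, and so are their row spaces. Hence any admissible pair can be carried to any other by a map $M\mapsto UMV^{-1}$. By (3), all twisted additions agree up to simple operations.

Evaluating the definition of $\Theta_{A,B}$ takes 33 shifts of rank $r$. We show that, performed together with other work, it takes fewer than $32.5$ on average. Put
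$$\nu:=\binom{16}{3}=560,\qquad\mu:=3\binom{13}{2}\nu=131040,\qquad R:=2\nu+\mu=132160.$$

**Proposition 2.** *Let $17r\le t$. Given $R$ arrays, one can apply prescribed twisted additions to $\nu$ disjoint pairs of them, and prescribed shifts of rank $17r$ to the other $\mu$, using $17R-848$ shifts of rank $r$ and $O(1)$ simple operations.*

*Proof:* Let $S,T$ range over the three-element subsets of $\{1,\dots,16\}$. Write $S\sim T$ if $|S\cap T|=1$. There are $\nu$ triples and $\mu$ ordered pairs with $S\sim T$.

In $\mathbb F_3^{17}$ put $u_T:=(\mathbf 1_T,1)$ and $v_T:=(\mathbf 1_T,-1)$, so that $v_S^{\top}u_T=|S\cap T|-1$. Define
$$E:=I_{17}\otimes I_r,\qquad P_T:=(-u_Tv_T^{\top})\otimes I_r,$$
and pad these matrices with zeros to order $t$. Since $v_T^\top u_T=-1$ in $\mathbb F_3$, the matrix $P_T$ is idempotent of rank $r$. If $S\sim T$, then $P_SP_T=P_TP_S=0$. Therefore
$$\operatorname{rank}(E-P_T)=16r,\qquad\operatorname{rank}(E-P_S-P_T)=15r\quad(S\sim T),$$
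and each pair $(E-P_T,P_T)$ is admissible.

Name the given arrays $X_T$, $Y_T$ and $Z_{ST}$, where $S\sim T$. By relabelling before and after, it suffices to apply $\Theta_{E-P_T,P_T}$ to $(X_T,Y_T)$ and $\sigma_E$ to $Z_{ST}$. Compute, in this order,
$$\begin{aligned}
X'_T&:=\sigma_{E-P_T}X_T,\\
W_{ST}&:=\sigma_{E-P_S-P_T}\bigl(\sigma_{P_S}Z_{ST}+X_S\bigr),\\
Z'_{ST}&:=\sigma_{P_T}W_{ST}+X'_S,\\
F_i&:=\sigma_{-E}\sum_{S\ni i}X'_S\qquad(i=1,\dots,16),\\
Y'_T&:=\sigma_{E-P_T}\Bigl(Y_T+\sum_{S\sim T}Z_{ST}+\sum_{i\in T}F_i\Bigr)+\sum_{S\sim T}W_{ST}.
\end{aligned}$$

We have $\sigma_{P_T}W_{ST}=\sigma_EZ_{ST}+X'_S$. Arrays are added modulo 2, so $Z'_{ST}=\sigma_EZ_{ST}$. Further,
$$F_i=\sum_{S\ni i}\sigma_{-P_S}X_S,\qquad W_{ST}=\sigma_{E-P_T}\bigl(Z_{ST}+\sigma_{-P_S}X_S\bigr).$$
Thus the arrays $Z_{ST}$ cancel in $Y'_T$, leaving
$$Y'_T=\sigma_{E-P_T}\Bigl(Y_T+\sum_S\bigl(|S\cap T|+[S\sim T]\bigr)\,\sigma_{-P_S}X_S\Bigr).$$
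Here the bracket is 1 if $S\sim T$ and 0 otherwise. For $|S\cap T|=0,1,2,3$ the coefficient equals $0,2,2,3$, respectively, so it is odd only for $S=T$. Hence $(X'_T,Y'_T)=\Theta_{E-P_T,P_T}(X_T,Y_T)$.

The five lines of the computation use $16\nu$, $16\mu$, $\mu$, $16\cdot17$ and $16\nu$ shifts of rank $r$. The total is
$$32\nu+17\mu+272=17R-2\nu+272=17R-848.\qquad∎$$

**Proposition 3.** *Let $51r\le t$. One can apply prescribed shifts of rank $51r$ to $R$ given arrays using $s:=51R-304$ shifts of rank $r$ and $O(1)$ simple operations.*

*Proof:* We use Proposition 2 three times. Each of the $\mu$ unpaired arrays receives three shifts, by diagonal matrices of rank $17r$ with disjoint supports. Together these form a shift of rank $51r$.

For the pairs, choose diagonal matrices with disjoint supports: $A_1,A_2,A_3$ of rank $16r$, $B$ of rank $r$, and $B'$ of rank $2r$. In the first round apply $\Theta_{A_1,B}$. In the second apply $\Theta_{A_2,-B}$ with the roles of the two arrays exchanged. In the third apply $\Theta_{A_3,B}$.

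The factors $\sigma_{A_i}$ act on both arrays and commute with all shifts. Apart from these factors, the three rounds give
$$(X,Y)\mapsto(X,\ Y+\sigma_{-B}X)\mapsto(\sigma_BY,\ Y+\sigma_{-B}X)\mapsto(\sigma_BY,\ \sigma_{-B}X).$$
Finally apply $\sigma_{B'}$ to both arrays, at the cost of four shifts of rank $r$. With $A:=A_1+A_2+A_3$, we have obtained $\sigma_{A+B+B'}Y$ and $\sigma_{A-B+B'}X$. Both shifts have rank $51r$.

By (3), all these shifts can be turned into the prescribed ones. The total cost is $3(17R-848)+4\nu=51R-304$. ∎

### Recursion

**Proposition 4.** *Any $q\ge t^3$ arrays can be transposed by a word circuit with $O(qw\,t^{1-\kappa})$ gates.*

*Proof:* For $51^j\le t$ we construct circuits with at most $g_jw$ gates that apply prescribed shifts of rank $51^j$ to $R^j$ arrays. We can take $g_0=1$.

Split $R^{j+1}$ arrays into $R^j$ groups of size $R$, and run Proposition 3 in all groups in parallel with $r=51^j$. For each $i\le s$, the $i$th shifts of all groups form one instance of the preceding level. Hence $g_{j+1}\le sg_j+O(R^j)$. Since $s>R$, this gives $g_j=O(s^j)$.

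The cost per word is therefore $O((s/R)^j)$. Moreover,
$$\frac{s}{R}=51\Bigl(1-\frac{304}{6740160}\Bigr)<51\,(1-4\kappa)<51^{1-\kappa},$$
where the last step uses $\ln51<4$.

Let $J:=\lfloor\log_{51}t\rfloor$. Since $R<51^3$, we have $R^J\le t^3\le q$. By adding at most $q$ dummy arrays, we may assume that $R^J$ divides their number. The expansion of $t$ in base 51 writes $I_t$ as a sum of diagonal matrices, at most 50 of each rank $51^j$ with $j\le J$. So $\sigma_{I_t}$ can be applied to all arrays at a cost per word of
$$O\Bigl(\sum_{j\le J}51^{j(1-\kappa)}\Bigr)=O(t^{1-\kappa}).$$

The map $(\lambda X)(x,a):=X(x,a-x)$ needs one gate per word, and
$$(\lambda\sigma_{I_t}\lambda X)(x,a)=X(a,-x).$$
Renaming word $x$ as $-x$ gives the transpose. ∎

## V. Formulas with few constraints

A formula connects its variables in an arbitrary pattern, whereas a transposition is one fixed permutation. A Beneš network [3] whose switches are whole words bridges the gap.

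**Proposition 5.** *Let $w=3^t$ with $t\ge1$, and let $L\ge t^3w^2$ be a multiple of $w$. Every permutation of $L$ bits, stored in $L/w$ words, is computed by a word circuit with*
$$O\Bigl(\frac Lw\Bigl(\frac{\log L}{t^\kappa}+t\Bigr)\Bigr)$$
*gates.*

*Proof:* We first recall the standard factorization. Let $\pi$ be a permutation of a product $\Omega\times\Omega'$. Form a bipartite multigraph on two copies of $\Omega'$, with an edge from $y$ to $y'$ for each element $(x,y)$ with $\pi(x,y)=(x',y')$. It is $|\Omega|$-regular, so a proper edge colouring with colour set $\Omega$ exists and can be found in polynomial time. Move an element of colour $c$ by
$$(x,y)\mapsto(c,y)\mapsto(c,y')\mapsto(x',y').$$
Each of the three steps is a permutation. Apply the same argument to the middle step, separately for each $c$. By induction, a permutation of a product of $e$ sets is a composition of $2e-1$ permutations, each changing only one coordinate.

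Put $d:=\lfloor\log_wL\rfloor$ and $i:=\lceil\log(L/w^d)\rceil$. Then $d=O((\log L)/t)$ and $i=O(t)$. After adding fewer than $L$ zero bits, we can index the bits by $(\mathbb F_3^t)^d\times\{0,1\}^i$, with the first coordinate giving the position within a word. There are three kinds of factors.

- A factor changing the first coordinate needs one gate per word.
- A factor changing a binary coordinate needs one gate per word, since each output word depends on two input words.
- Consider a factor changing another coordinate of size $w$. Fixing all coordinates except this one and the first splits the bits into at least $t^3$ arrays. Transpose them, permute within each word, and transpose back. By Proposition 4 this needs $O(t^{1-\kappa})$ gates per word.

Each coordinate is changed by at most two factors. So the total is $O(dt^{1-\kappa}+i)$ gates per word. ∎

**Theorem 3.** *Fix $\varepsilon>0$. For all sufficiently large $N$, a 3-CNF formula with $N$ clauses can be transformed in polynomial time into an equisatisfiable word system with word length $w\le\varepsilon\log N$ and with*
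$$O\bigl(N/(\log\log N)^\kappa\bigr)$$
*constraints. The implied constant depends on $\varepsilon$.*

*Proof:* We may assume that $\varepsilon$ is rational and, by repeating literals, that each clause has exactly three. Let $w=3^t$ be the largest power of 3 not exceeding $\varepsilon\log N$.

Reserve one bit for each occurrence of a variable, intended to hold the value of that variable. Store these bits clause by clause in input words, padding the last word. Since 3 divides $w$, each clause lies within one word. Let $\pi$ permute the occurrences of each variable cyclically and fix the padding. A bit string is invariant under $\pi$ exactly when all occurrences of each variable agree.

Take the circuit for $\pi$ from Proposition 5. The word system has a variable for each input word and each gate. Its constraints require that:

- each gate is evaluated correctly;
- each output word equals the corresponding input word;
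- each input word satisfies all clauses stored in it.

This system is satisfiable exactly when the formula is. Its tables have at most $2^{4w}\le N^{4\varepsilon}$ entries. Since $w=\Theta(\log N)$ and $t=\Theta(\log\log N)$, the number of constraints is
$$O\bigl(N/t^\kappa+Nt/w\bigr)=O\bigl(N/(\log\log N)^\kappa\bigr).\qquad∎$$

## VI. Lower bounds

It remains to pass from two separate bounds to their sum.

**Proposition 6.** *Given a word system with $m$ constraints and word length $w$, one can construct, in time polynomial in $m$ and $2^w$, a graph $G'$ and an integer $p\le66m+20\cdot2^{4w}$ such that the system is satisfiable if and only if $\operatorname{vi}(G')\le p$.*

*Proof:* Apply Proposition 1 with $\ell:=b+20C$, and put $p:=b+\ell$. Obtain $G'$ by adding $p+1$ disjoint paths on $\ell$ vertices to $G$. A $(b,\ell)$-cut of $G$ shows that $\operatorname{vi}(G')\le p$.

Conversely, let $D$ witness $\operatorname{vi}(G')\le p$. One of the added paths avoids $D$, so $|D|\le p-\ell=b$. Since $p<2\ell-18C$, Proposition 1(b) gives $|D\cap V(G)|\ge b$. Hence $|D|=b$, and $D$ is a $(b,\ell)$-cut of $G$. Now use Proposition 1(a). ∎

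*Proof of Theorems 1 and 2:* We may assume $\varepsilon\le1$. For Theorem 1 and Theorem 2(a), take $\varepsilon=1$. Given a formula with $N$ clauses, apply Theorem 3 with $\varepsilon/8$. For a suitable integer constant $c$, put
$$K:=\lceil cN/(\log\log N)^\kappa\rceil.$$
For large $N$, the resulting system has
$$b\le33m\le K,\qquad20C\le20N^{\varepsilon/2}\le K^\varepsilon.$$
Note that $K=o(N)$ and $K(\log\log K)^\kappa=O(N)$.

For Theorem 1, Proposition 6 gives a graph of size polynomial in $N$ with $p\le3K$. An algorithm with the stated running time would decide the formula in time $2^{o(N)}$, contradicting ETH.

For Theorem 2, observe that adding a disjoint path on $\ell+1$ vertices raises the number of necessary deletions by exactly one. So for any $k\ge b$ and $\ell\ge20C$, Proposition 1 yields a graph with $O((m+k)\ell)$ vertices that has a $(k,\ell)$-cut exactly when the formula is satisfiable. The choice $k:=K$ and $\ell:=20C$ proves (b).

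For (a), put
$$q:=\lceil K/\min\{\alpha,\beta\}\rceil,\qquad k:=\lfloor\alpha q\rfloor,\qquad\ell:=\lfloor\beta q\rfloor.$$
Then $k,\ell\ge K$, and the graph has $O(q^2)$ vertices. Add isolated vertices until it has $n=2^q$ vertices. This takes time $2^{O(q)}=2^{o(N)}$. The $(k,\ell)$-cuts of the new graph are exactly its $(\alpha\log n,\beta\log n)$-cuts. Finally,
$$n^{o((\log\log\log n)^\kappa)}=2^{o(q(\log\log q)^\kappa)}=2^{o(N)},$$
so the excluded algorithm would again contradict ETH. ∎

### Nondeterministic time

Proposition 6 also has a consequence that uses neither ETH nor Section IV. The complexity classes below refer to multitape Turing machines.

**Proposition 7.** *Suppose that $\operatorname{vi}(G)\le p$ can be decided in time $2^{O(p)}n^{O(1)}$. Then for every time-constructible $T$ that is at least linear,*
$$\mathrm{NTIME}(T)\subseteq\mathrm{DTIME}\bigl(2^{O(T/\log T)}\bigr).$$

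*Proof:* We divide the computation into blocks, as in [12]. Let the machine idle after halting, and put $h:=\lceil\delta\log T\rceil$ for a small constant $\delta>0$. Cut time into epochs of $h$ steps and each tape into blocks of $h$ cells.

Enumerate the blocks occupied by the heads at the beginnings of all epochs. A head moves by at most one block per epoch, so there are $2^{O(T/h)}$ possibilities.

For each possibility, form a word system with one variable per epoch. The variable records the state, the head offsets, and the contents of the three blocks around each head's starting position, both at the beginning and at the end of the epoch. This takes $w=O(h)$ bits. The constraints require that:

- the machine can make the recorded transition and end in the enumerated blocks;
- consecutive epochs agree on the state and the heads;
- each recorded block begins with the contents left by the last earlier epoch that recorded it, or with its initial contents if there is no such epoch;
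- the first epoch starts correctly and the last one accepts.

These are $O(T/h)$ unary and binary constraints. The machine accepts exactly when one of the systems is satisfiable. For small $\delta$ we have $2^{4w}=O(\sqrt T)$, so Proposition 6 gives $p=O(T/\log T)$. The bound follows. ∎

**A problem.** The exponent $\kappa$ has not been optimized, and we do not claim that Theorem 1 is tight. Its exponent $p(\log\log p)^\kappa$ is far from the exponent $p\log p$ of the algorithm in [8]. Does ETH exclude time $2^{O(p\log^\delta p)}n^{O(1)}$ for some $\delta>0$?

## References

[1] M. Adler, N. J. A. Harvey, K. Jain, R. Kleinberg, and A. Rasala Lehman. On the capacity of information networks. *Proceedings of SODA*, 2006.

[2] C. A. Barefoot, R. Entringer, and H. Swart. Vulnerability in graphs: a comparative survey. *Journal of Combinatorial Mathematics and Combinatorial Computing* **1**, 1987.

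[3] V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic.* Academic Press, 1965.

[4] H. Buhrman, R. Cleve, M. Koucký, B. Loff, and F. Speelman. Computing with a full memory: catalytic space. *Proceedings of STOC*, 2014.

[5] Y. Crama, P. Hansen, and B. Jaumard. The basic algorithm for pseudo-Boolean programming revisited. *Discrete Applied Mathematics* **29**, 1990.

[6] A. Del Pia. Two-stage mixed-integer quadratic programming in polynomial time. arXiv:2611.14837, 2026.

[7] A. Del Pia and A. Khajavirad. Treewidth and the complexity of box-constrained quadratic programs. arXiv:2609.35595, 2026.

[8] P. G. Drange, M. S. Dregi, and P. van 't Hof. On the computational complexity of vertex integrity and component order connectivity. *Algorithmica* **76**, 2016. arXiv:1403.6331.

[9] M. R. Fellows and S. Stueckle. The immersion order, forbidden subgraphs and the complexity of network integrity. *Journal of Combinatorial Mathematics and Combinatorial Computing* **6**, 1989.

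[10] T. Hanaka, M. Lampis, M. Vasilakis, and K. Yoshiwatari. Parameterized vertex integrity revisited. *Proceedings of MFCS*, 2024. arXiv:2402.09971.

[11] M. Hladík, M. Černý, and V. Kreinovich. Optimization of quadratic forms and t-norm forms on interval domain and computational complexity. Technical Report UTEP-CS-18-14, University of Texas at El Paso, 2018.

[12] J. Hopcroft, W. Paul, and L. Valiant. On time versus space. *Journal of the ACM* **24**, 1977.

[13] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* **63**, 2001.

[14] T. Korhonen. A single-exponential time 2-approximation algorithm for treewidth. *Proceedings of FOCS*, 2021.

[15] E. Lubetzky and U. Stav. Nonlinear index coding outperforming the linear optimum. *IEEE Transactions on Information Theory* **55**, 2009.

[16] D. Marx. Can you beat treewidth? *Theory of Computing* **6**, 2010.

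[17] OpenAI. Integer multiplication below $n\log n$. Preprint, 2026. Cited from memory, for attribution only; no proof here relies on it.
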